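# A Short Proof of the Transfer Regret Bound for Contextual Joint Assortment-Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret bound $\tilde O\big(d\sqrt{T/(1+H)}+s_0\sqrt T\big)$ stated by Chen, Chen and Zhang (2026) for joint assortment-pricing with $H$ source markets and an $s_0$-sparse preference shift. We derive their inequality, with the same logarithmic factors and the same permitted dependence of the constants, from three short lemmas. The main tools are the Jensen and Cauchy–Schwarz inequalities.

The original statement needs repair. Its hypotheses are inconsistent as printed, and once they are made consistent the bound fails for the original policy, TJAP. We give a counterexample and prove the bound for a sampling policy instead. We also show that TJAP obeys the bound on the curvature event on which the original argument relies.

## 1 Introduction

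A seller who enters a new market often holds sales records from markets that resemble it. If preferences differ in only a few coordinates, these records should reduce the cost of experimenting with assortments and prices. Chen, Chen and Zhang (2026), henceforth CCZ, quantify this in a multinomial logit (MNL) model. Their main result (Theorem 7) asserts that their policy TJAP has expected regret

$$
\operatorname{Regret}(T)\le K\bar P\left[C_1d\sqrt{\frac{T\log((1+H)T^3)}{1+H}}+C_2s_0\sqrt{T\log(4dT^2)}+C_3d\log^2(4dT^2)\right].\tag{1}
$$

Here $K$ is the assortment capacity and $\bar P$ is the price cap. The $C_i$ depend only on the model constants $L_0,\bar P,C_{\min},C_{\max},\kappa,r$ of Section 2.

Their argument runs through nine lemmas. It uses self-normalized concentration, matrix Chernoff bounds, a restricted-eigenvalue analysis of the lasso, and a fixed-point description of optimal prices. We ask:

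> *How much of this machinery does inequality (1) need?*

### The Statement to Be Proved

We depart from the printed statement in three ways.

1. **Centering is dropped.** CCZ assume both $\mathbb Ex=0$ and $\langle x,\gamma\rangle\ge L_0>0$, which no distribution satisfies. Our upper bound uses neither condition.
2. **Source offers are assumed informative.** Otherwise the sources could offer only empty assortments and reveal nothing. CCZ use such a condition in the proof of their Lemma 10, for the target as well as the sources. We impose it only on the sources.
3. **The policy is different.** After the first two repairs, (1) is false for TJAP (Proposition 3).

Thus we prove the full inequality, but for another policy. Ours searches a grid whose size is exponential in $d$, and we make no claim of computational efficiency. The lower bound of CCZ is a separate statement, which we do not treat.

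### Contributions

**First**, we give a short proof of (1). One estimate, on the expected square root of a likelihood ratio, controls both learning from the sources and exploration in the target. The target parameter is never estimated in norm, so we need no concentration inequality, empirical eigenvalue bound or forced exploration.

**Second**, we locate the obstruction for TJAP. It satisfies (1) on the event that its own offers are well conditioned, but this event can fail even with one product.

**Third**, we clarify the role of the dimension. The assumptions of CCZ bound $d$ in terms of the model constants, and our derivation of (1) uses this fact. Such hidden dependence is unavoidable for every policy (Proposition 4). We also give an explicit bound in which $d$ is unrestricted.

### 1.1 Related Work and Our Distinction

**Joint assortment and pricing.** Erginbas et al. (2025) and Zhang et al. (2026) study a single market. The former use the price envelope that TJAP adopts. Bekci et al. (2026) study offline transfer across stores under MNL demand.

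**Transfer under sparse shifts.** Correcting a source estimate by a sparse vector follows Bastani (2021) and Li et al. (2022). Zhang, Chen and Yan (2025) apply the idea to pricing. He et al. (2024) observe that pooling mixes the source parameters with matrix weights, and they instead fit the sources jointly and then average. We borrow this device. Our analysis of it is the classical likelihood-ratio argument of Barron and Cover (1991) and Zhang (2006).

**Optimistic posterior sampling.** Our decision rule is a form of Feel-Good Thompson Sampling (Zhang 2022), with the tempered likelihood of Agarwal and Zhang (2022); see also Chen, Mei and Bai (2022). The potential and decoupling arguments in Lemma 7 come from these papers, and decoupling goes back to Russo and Van Roy (2016). Zhang and Luo (2024) apply the method to MNL assortment selection, and Flynn et al. (2025) combine it with sparse priors.

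**Our distinction.** The techniques above are not new. Our contribution is to combine them into a proof of (1) and to determine which parts of the original statement can hold. We know of no argument for (1) other than that of CCZ.

**Organization.** Section 2 gives the model, Section 3 the policy, and Section 4 the results. Section 5 contains the whole proof of the regret bound, and Section 6 concludes. The appendices prove Propositions 3 and 4, on which that proof does not depend.

## 2 Multi-Market Model

### 2.1 Choice Model and Regret

Market $0$ is the target and markets $1,\dots,H$ are sources. Market $h$ has parameter $\nu^{(h)}=(\theta^{(h)},\gamma^{(h)})\in\mathbb R^{2d}$, and we write $\nu=\nu^{(0)}$.

In each period, each market reveals covariates $x_1,\dots,x_N\in\mathbb R^d$. An *offer* $A$ consists of a set $S\subseteq[N]$ of at most $K\le N$ products, with their covariates and prices $p_i\in[0,\bar P]$. Put $z_i=(x_i,-p_ix_i)$, and let $z_0=0$ and $p_0=0$ represent no purchase. Under a parameter $\mu$, the choice probabilities and revenue are

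$$
q_A(y;\mu)=\frac{e^{\langle z_y,\mu\rangle}}{\sum_{j\in S\cup\{0\}}e^{\langle z_j,\mu\rangle}},\qquad R_A(\mu)=\sum_{y\in S}p_y\,q_A(y;\mu).
$$

Observations are ordered by period and then by market. Given the past and the current offer, the purchase in market $h$ has law $q_A(\cdot;\nu^{(h)})$. The seller observes all markets but chooses only the target offers $A_t$, and

$$
\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_A R_A(\nu)-R_{A_t}(\nu)\Big).
$$

A maximum over $A$ always ranges over the target offers available in the current period. We write $\|\cdot\|$ for the Euclidean norm, $w_J$ for $w$ with the coordinates outside $J$ set to zero, and

$$
\|w\|_A=\max_{y\in S\cup\{0\}}|\langle z_y,w\rangle|.
$$

### 2.2 Cross-Market Structure and Regularity

The first two assumptions are Assumptions 1–5 of CCZ without centering.

**Assumption 1 (Sparse shift).** All the $\nu^{(h)}$ agree outside an unknown set $S_*$ of $s_0\le 2d$ coordinates.

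**Assumption 2 (Regularity).**

- (a) $\langle x_i,\gamma^{(h)}\rangle\ge L_0>0$.
- (b) $\|x_i\|_\infty\le1$ and $\|\nu^{(h)}\|\le1$.
- (c) There are $\kappa,r>0$ such that $q_A(y;\mu)\ge\kappa$ for every offer, every outcome and every $\mu$ with $\|\mu-\nu\|\le r$.
- (d) Covariates are i.i.d. across products, periods and markets, and $0\prec C_{\min}I\preceq\mathbb E xx^\top\preceq C_{\max}I$.

**Assumption 3 (Informative sources).** Each source offer satisfies $\mathbb E\big[\sum_{i\in S}z_iz_i^\top\mid\text{past}\big]\succeq C_{\min}I$.

Source policies may be adaptive. Nothing is assumed about the offers made in the target.

## 3 Algorithmic Framework: Aggregate-then-Sample

Like TJAP, the policy knows $T$ and $s_0$. Let $\Theta$ be the Euclidean unit ball of $\mathbb R^{2d}$, and define a grid by

$$
M=\lceil 2d(1+\bar P)T\rceil,\qquad \mathcal G=\Theta\cap M^{-1}\mathbb Z^{2d}.
$$

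For $\mu\in\Theta$, rounding each coordinate toward zero gives a point $[\mu]\in\mathcal G$. Rounding any subset of the coordinates changes each utility $\langle z,\mu\rangle$ by at most $1/T$. Set

$$
\ell=\log\big(2d(2M+1)\big),\qquad \Gamma=\Big(\frac{4d}{1+H}+s_0\Big)\ell+\frac1T,\qquad \rho=2\min\{d,N\}.
$$

In period $1$ the policy makes any offer. For $n=1,2,4,\dots$ with $n<T$, *episode $n$* consists of periods $n+1,\dots,\min\{2n,T\}$ and has two steps.

**Step I. Aggregation.** Let $\mathcal C$ be the set of tuples $(\mu^1,\dots,\mu^H)\in\mathcal G^H$ whose members agree outside some common set of $s_0$ coordinates. Choose $(\hat\mu^1,\dots,\hat\mu^H)\in\mathcal C$ to maximize the likelihood of the source purchases in periods $1,\dots,n$. Put

$$
\bar\mu=\frac1H\sum_{h=1}^H\hat\mu^h,\qquad \mathcal M=\{\bar\mu_{J^c}+g_J:\ |J|=s_0,\ g\in\mathcal G\}.
$$

If $H=0$, take $\mathcal M=\mathcal G$ instead.

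**Step II. Optimistic sampling.** Let $\eta=\min\{1,\sqrt{\Gamma/(\rho n)}\}$, and let $\pi_{n+1}$ be uniform on $\mathcal M$. In period $t$, let $A_t(\mu)$ maximize $R_A(\mu)$, and put $f_t(\mu)=\max_AR_A(\mu)/\bar P\in[0,1]$. Draw $\mu_t\sim\pi_t$, offer $A_t=A_t(\mu_t)$, observe the purchase $Y_t$, and update

$$
\pi_{t+1}(\mu)\ \propto\ \pi_t(\mu)\,e^{\eta f_t(\mu)}\sqrt{q_{A_t}(Y_t;\mu)}.\tag{2}
$$

There are at most $(2d)^{s_0}$ sets of $s_0$ coordinates, and at most $2M+1$ grid values per coordinate. Hence

$$
\log|\mathcal C|\le(2d+Hs_0)\ell,\qquad \log|\mathcal M|\le\Gamma.\tag{3}
$$

## 4 Theoretical Results and Insights

### 4.1 Regret Upper Bound

**Theorem 1 (Regret upper bound).** *Under Assumptions 1, 2(b)–(d) and 3, the policy of Section 3 satisfies (1) for all $T\ge1$ and $H\ge0$. The constants depend only on $\bar P,C_{\min},\kappa,r$.*

This is a special case of the following bound.

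**Theorem 2 (Explicit bound).** *Suppose Assumption 1 holds and $\|x_i\|_\infty\le1$. Run the policy with any set $\Theta\subseteq[-1,1]^{2d}$ that contains every $\nu^{(h)}$ and is closed under moving coordinates toward zero. Suppose there are $U,\sigma,\Lambda>0$ such that:*

- *(i) $|\langle z,\mu\rangle|\le U$ for every feasible $z$ and every $\mu\in\Theta$;*
- *(ii) $\mathbb E[\|w\|_A^2\mid\text{past}]\ge\sigma\|w\|^2$ for every source offer $A$ and every $w$;*
- *(iii) $\mathbb E[\max_A\|w\|_A^2\mid\text{past}]\le\Lambda\|w\|^2$ for every target period and every $w$.*

*Then, with $c=e^{-4U}/(16(K+1))$,*

$$
\operatorname{Regret}(T)\le\bar P+\frac{7\bar P}{c}\Big(1+\frac\Lambda\sigma\Big)\sqrt{\rho\,\Gamma\,T}.
$$

### 4.2 Implications for the Original Statement

**TJAP needs a curvature property that it does not enforce.** Appendix A recalls TJAP and its empirical restricted eigenvalue $\phi^2$. Fix $\phi_*,C_0>0$. Let $\mathcal E$ be the event that, in every completed episode of length $n\ge C_0\log T$, the target data satisfy

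$$
\phi^2\ge\phi_*\qquad\text{and}\qquad\sum_t\sum_{i\in S_t}z_{it}z_{it}^\top\succeq\phi_*nI.
$$

The first condition is void if $s_0=0$. The proofs of Lemmas 10 and 12 of CCZ assert that these inequalities hold with high probability.

**Proposition 3 (TJAP).**

- *(a) Under Assumptions 1–3 and the tuning of CCZ, the expected regret that TJAP incurs on the event $\mathcal E$ is at most the right side of (1). The constants may also depend on $\phi_*$, $C_0$ and the tuning constants.*
- *(b) There is a fixed instance satisfying Assumptions 1–3 on which the regret of TJAP is not $O(\sqrt{T\log T})$. This holds for all positive tuning constants and every forced-exploration schedule.*

**The constants in (1) must absorb dimension.** Section 5.3 shows that Assumption 2 forces $d\le\log^2(1/\kappa)/(r^2C_{\min})$. We use this to replace $\sqrt{ds_0}$ by a constant multiple of $s_0$. Some such step is necessary.

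**Proposition 4 (Dependence on $r$).** *For all large $d$ there is a family of instances satisfying Assumptions 1–3, with $K=s_0=1$, $H=T=(d-2)^3$, $r\asymp d^{-1/2}$ and all other model constants absolute, on which every policy has worst-case regret $\Omega(\sqrt{dT})$. Hence no policy satisfies (1) with constants independent of $r$.*

**For a fixed catalog, no dimension need be hidden.** Assumption 2(d) gives (iii) with $\Lambda=(1+\bar P^2)NC_{\max}$, by bounding the maximum over products by their sum. Assumption 3 gives (ii) with $\sigma=C_{\min}/K$. If $\Theta$ is the unit $\ell_1$ ball, then (i) holds with $U=1+\bar P$. Theorem 2 then yields regret

$$
O\Big(1+\sqrt{\big(\tfrac d{1+H}+s_0\big)\,T\log(2dT)}\Big).
$$

Here $d$ is unrestricted, and the constant depends only on $N,\bar P,C_{\min},C_{\max}$.

## 5 Proof of Main Results

Until Section 5.3 we work under the hypotheses of Theorem 2.

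### 5.1 Three Lemmas

Each element of $\mathcal M$ is an average of points of $\Theta$ plus a point of $\Theta$. Its utilities therefore lie in $[-2U,2U]$, as do those of every point of $\Theta$.

**Lemma 5 (A single offer).** *For an offer $A$ and parameters $\mu,\mu'$, put $\Delta=\|\mu-\mu'\|_A$. Then:*

- *(a) $|R_A(\mu)-R_A(\mu')|\le\bar P\Delta$;*
- *(b) $\mathrm{KL}\big(q_A(\cdot;\mu')\,\|\,q_A(\cdot;\mu)\big)\le\Delta^2/2$;*
- *(c) $\sum_y\sqrt{q_A(y;\mu)\,q_A(y;\mu')}\le1-c\Delta^2$, if all utilities under $\mu$ and $\mu'$ lie in $[-2U,2U]$.*

*Proof.* Let $u_y=\langle z_y,\mu-\mu'\rangle$, and move the parameter linearly from $\mu'$ to $\mu$. The derivative of the revenue is $\operatorname{Cov}(p_Y,u_Y)$, where $Y$ is the purchase at the current parameter. This gives (a). The divergence is the first-order Taylor remainder of the log-partition function, whose second derivative is $\operatorname{Var}(u_Y)\le\Delta^2$. This gives (b).

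For (c), call the two distributions $q,q'$ and put $\delta_y=|\sqrt{q_y}-\sqrt{q'_y}|$. All probabilities are at least $16c$, so $|\log(q_y/q'_y)|\le\delta_y/(2\sqrt c)$. For $i\in S$ we have $u_i=\log(q_i/q_i')-\log(q_0/q_0')$. Therefore

$$
c\,u_i^2\le\tfrac14(\delta_i+\delta_0)^2\le\tfrac12\sum_y\delta_y^2=1-\sum_y\sqrt{q_yq'_y}.\qquad\square
$$

**Lemma 6 (Aggregation).** *Let $H\ge1$. In episode $n$, the vector $w=(\bar\mu-\nu)_{S_*^c}$ satisfies $\mathbb E\|w\|^2\le\Gamma/(c\sigma n)$.*

*Proof.* For a tuple $\boldsymbol\mu\in\mathcal C$, let $\mathcal L(\boldsymbol\mu)$ be the likelihood ratio of the $nH$ source purchases against the true parameters. Put $D(\boldsymbol\mu)=c\sigma n\sum_h\|\mu^h-\nu^{(h)}\|^2$.

By Lemma 5(c) and (ii), each observation from market $h$ contributes to $\sqrt{\mathcal L(\boldsymbol\mu)}$ a factor with conditional mean at most $\exp(-c\sigma\|\mu^h-\nu^{(h)}\|^2)$. Thus $\mathbb E\big[e^{D(\boldsymbol\mu)}\sqrt{\mathcal L(\boldsymbol\mu)}\big]\le1$, and Jensen's inequality gives

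$$
\mathbb E\Big[D(\hat{\boldsymbol\mu})+\tfrac12\log\mathcal L(\hat{\boldsymbol\mu})\Big]\le\log\mathbb E\sum_{\boldsymbol\mu\in\mathcal C}e^{D(\boldsymbol\mu)}\sqrt{\mathcal L(\boldsymbol\mu)}\le\log|\mathcal C|.
$$

The rounded true tuple belongs to $\mathcal C$. Maximality of $\hat{\boldsymbol\mu}$ and Lemma 5(b) therefore give $\mathbb E\log\mathcal L(\hat{\boldsymbol\mu})\ge-nH/(2T^2)$. With (3) and $2/H\le4/(1+H)$, this yields $\mathbb ED(\hat{\boldsymbol\mu})\le H\Gamma$.

By Assumption 1, $w$ is the average of the vectors $(\hat\mu^h-\nu^{(h)})_{S_*^c}$. Convexity gives $\|w\|^2\le D(\hat{\boldsymbol\mu})/(c\sigma nH)$. $\square$

**Lemma 7 (Sampling).** *Let $\mu^*\in\mathcal M$ be determined at the start of episode $n$, and put $\xi_t=\max_A\|\mu^*-\nu\|_A$. The expected regret of the episode is at most*

$$
\bar P\left[\frac{\Gamma+\sum_t\mathbb E\xi_t^2}{\eta}+\frac{\eta\rho n}{c}\right].
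$$

*Proof.* Condition on the past and on the target covariates of period $t$, and write $\mathbb E_t$ for the conditional expectation. Let $\mu,\mu'$ be independent draws from $\pi_t$, and define

$$
g_t(\mu)=f_t(\mu)-f_t(\nu),\qquad D_t=\mathbb E_t\|\mu-\nu\|^2_{A_t(\mu')}.
$$

*Decoupling.* Let $z(\mu)$ be a vector $z_y$ attaining the maximum in $\|\mu-\nu\|_{A_t(\mu)}$. Put $V=\mathbb E_t\,z(\mu)z(\mu)^\top$, with pseudoinverse $V^+$. Each $z(\mu)$ lies in the range of $V$ and in the span of the vectors $(x_i,0)$ and $(0,x_i)$, so $\operatorname{rank}V\le\rho$. By Cauchy–Schwarz,

$$
\mathbb E_t|\langle z(\mu),\mu-\nu\rangle|\le\sqrt{\mathbb E_t\,z(\mu)^\top V^+z(\mu)}\ \sqrt{\mathbb E_t(\mu-\nu)^\top V(\mu-\nu)}\le\sqrt{\rho D_t}.
$$

Indeed, the first expectation under a root equals $\operatorname{rank}V$, and the second equals $\mathbb E_t\langle z(\mu'),\mu-\nu\rangle^2\le D_t$. Let $\bar Pr_t$ be the conditional expected regret of period $t$. Lemma 5(a) now gives

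$$
r_t\le-\mathbb E_tg_t(\mu)+\sqrt{\rho D_t}.\tag{4}
$$

*One update.* Let

$$
Z_t=\sum_{\mu\in\mathcal M}\pi_t(\mu)\,e^{\eta g_t(\mu)}\sqrt{\frac{q_{A_t}(Y_t;\mu)}{q_{A_t}(Y_t;\nu)}}.
$$

We use $\log Z_t\le Z_t-1$, then Lemma 5(c), and then $\frac13\le e^s\le1+s+s^2$ for $|s|\le1$:

$$
\mathbb E_t\log Z_t\le\mathbb E_t\Big[e^{\eta g_t(\mu)}\big(1-c\|\mu-\nu\|^2_{A_t(\mu')}\big)\Big]-1\le\eta\,\mathbb E_tg_t(\mu)+\eta^2-\frac c3D_t.
$$

Divide by $\eta$ and add (4). The terms in $g_t$ cancel, leaving

$$
r_t+\frac1\eta\mathbb E_t\log Z_t\le\eta+\sqrt{\rho D_t}-\frac{cD_t}{3\eta}\le\eta+\frac{3\eta\rho}{4c}.\tag{5}
$$

*Telescoping.* By the update rule (2),

$$
\prod_tZ_t=\frac1{|\mathcal M|}\sum_{\mu\in\mathcal M}\prod_te^{\eta g_t(\mu)}\sqrt{\frac{q_{A_t}(Y_t;\mu)}{q_{A_t}(Y_t;\nu)}}.
$$

Keep only the term $\mu=\mu^*$. Lemma 5(a) gives $|g_t(\mu^*)|\le\xi_t$, so (3) and Lemma 5(b) yield

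$$
-\mathbb E\sum_t\log Z_t\le\Gamma+\sum_t\mathbb E\Big(\eta\xi_t+\frac{\xi_t^2}4\Big)\le\Gamma+\sum_t\mathbb E\xi_t^2+\frac{n\eta^2}2.
$$

Sum (5) over the at most $n$ periods of the episode and use $\frac32\le\frac\rho{4c}$. $\square$

### 5.2 Proof of the Explicit Bound (Theorem 2)

Fix episode $n$. If $H\ge1$, take $\mu^*=\bar\mu_{S_*^c}+[\nu]_{S_*}$ and let $w$ be as in Lemma 6. If $H=0$, take $\mu^*=[\nu]$ and $w=0$. In both cases $\mu^*\in\mathcal M$ and $\xi_t\le\max_A\|w\|_A+1/T$. By (iii) and Lemma 6,

$$
\sum_t\mathbb E\xi_t^2\le2n\Lambda\,\mathbb E\|w\|^2+\frac2T\le\Big(\frac{2\Lambda}{c\sigma}+2\Big)\Gamma.
$$

If $\eta<1$, Lemma 7 bounds the regret of the episode by

$$
\bar P\Big(3+\frac{2\Lambda}{c\sigma}+\frac1c\Big)\sqrt{\rho\Gamma n}\le\frac{2\bar P}c\Big(1+\frac\Lambda\sigma\Big)\sqrt{\rho\Gamma n}.
$$

If $\eta=1$, then $\Gamma\ge\rho n$, and the right side exceeds the trivial bound $\bar Pn$. Finally, period $1$ costs at most $\bar P$, and the sum of $\sqrt n$ over the episodes is at most $\sqrt T/(1-2^{-1/2})<3.5\sqrt T$. $\square$

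### 5.3 Proof of the Upper Bound (Theorem 1)

Applied to a one-product offer, Assumption 2(c) gives $|\langle z,\mu\rangle|\le\log(1/\kappa)$ whenever $\|\mu-\nu\|\le r$. Taking $\mu=\nu\pm rz/\|z\|$ shows that

$$
\|z\|\le B:=\frac{\log(1/\kappa)}r.
$$

This holds in every market, because the covariates share one law. The probabilities of a full assortment sum to one, and $dC_{\min}\le\mathbb E\|x\|^2\le B^2$. Hence

$$
K+1\le1/\kappa,\qquad d\le B^2/C_{\min}.\tag{6}
$$

Since $\|w\|_A^2\ge K^{-1}\sum_{i\in S}\langle z_i,w\rangle^2$, Theorem 2 applies with $U=B$, $\Lambda=B^2$ and $\sigma=\kappa C_{\min}$. Using $\rho\le2d$, we obtain

$$
\operatorname{Regret}(T)\le C\bar P\left[d\sqrt{\frac{T\ell}{1+H}}+\sqrt{d\,s_0T\ell}+\sqrt d\right],
$$

where $C$ depends only on $\bar P,C_{\min},\kappa,r$. By (6), $\sqrt{ds_0}\le Cs_0$, and $\ell\le C\log T$ for $T\ge2$. This proves (1) for $T\ge2$. For $T=1$ the regret is at most $\bar P$, which the last term of (1) covers. $\square$

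## 6 Conclusion and Future Directions

Inequality (1) rests on two facts. The sources locate the shared coordinates, and exponential weighting competes with the best sparse correction of the resulting estimate. Neither fact requires the target offers to identify the target parameter.

Two questions remain. One is whether a policy running in time polynomial in $d$ admits an equally short analysis. The other is the exact minimax dependence on $d$ and $s_0$ when both the catalog and the dimension grow.

## Appendix A. Proof of Proposition 3

### A.1 The policy TJAP

TJAP uses doubling episodes. Suppose the previous episode had $n$ periods. Let $F_{\rm ag}$ and $F_0$ be the average negative log-likelihoods of its pooled source data and its target data. TJAP computes

$$
a\in\arg\min F_{\rm ag},\qquad\hat\nu\in\arg\min_\mu\{F_0(\mu)+\lambda\|\mu-a\|_1\}.
$$

We let $a$ be arbitrary if $H=0$ or no minimizer exists. Let $W$ be the Fisher information of that episode, summed over all markets and evaluated at the estimate then in use. With $z=(x_i,-px_i)$, define

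$$
\bar v_i(p)=\langle z,\hat\nu\rangle+\alpha\sqrt{z^\top W^{-1}z}+\beta\|z\|_\infty,\qquad\tilde v_i(p)=\min_{0\le p'\le p}\{\bar v_i(p')-L_0(p-p')\}.
$$

TJAP maximizes revenue under the utilities $\tilde v_i$, and we take ties to be broken by a fixed rule. The exceptions are *forced* periods, which use uniformly random assortments and prices. These are the first $2d$ periods and some periods in a window at the end of each episode. In CCZ the window has length $O(d\log(dT))$.

The tuning is

$$
\alpha=c_\alpha\sqrt{2d\log\Big(1+\frac{\operatorname{tr}W}{2d\lambda_0}\Big)+\log\frac2\delta},\qquad\lambda=c_\lambda\sqrt{\frac{\log(2d/\delta)}n},\qquad\beta=\frac{c_\beta s_0\lambda}{\phi^2}.
$$

Here $\lambda_0>0$ is fixed and $\log(1/\delta)\asymp\log T$, as in the proof of CCZ, which also takes $c_\lambda$ sufficiently large. The number $\phi^2$ is the minimum of $u^\top\nabla^2F_0\,u$ over $2s_0$-sparse unit vectors. The point at which this Hessian is evaluated will not matter. We set $\beta=0$ if $s_0=0$, and read $\phi=0$ as the limit $\beta\to\infty$.

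### A.2 Proof of part (a)

By (6), $d$ and $K$ may be absorbed into constants. Forced periods and episodes of length $O(\log T)$ cost $O(\log^2(2T))$ in total. We may therefore assume $n\ge C\log T$ for a large constant $C$.

**Concentration.** Apply the Azuma–Hoeffding inequality entrywise and take a union bound over episodes. Outside an event of probability $1/T$, which costs at most $\bar P$, the following hold:

- the matrix $\sum zz^\top$ over the source offers is at least $\frac12C_{\min}HnI$;
- $\|\nabla F_0(\nu)\|_\infty\le\lambda/2$;
- if $H\ge1$ and every source has parameter $\nu$, then $\|\nabla F_{\rm ag}(\nu)\|\lesssim\sqrt{\log T/(Hn)}$.

**Estimation.** Within distance $r$ of $\nu$, the Hessian of one observation is at least $\kappa^2\sum_{i\in S}z_iz_i^\top$. This is because $\operatorname{Var}(u_Y)\ge\sum_iq_0q_iu_i^2$ whenever $u_0=0$. So $F_{\rm ag}$ is strongly convex on that ball, and on $\mathcal E$ so is $F_0$. For either function, convexity along rays from $\nu$ gives

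$$
\min\{r,\|\mu-\nu\|\}\lesssim\|\nabla F(\mu)-\nabla F(\nu)\|\quad\text{for all }\mu.\tag{7}
$$

Optimality of $\hat\nu$ gives $\|\nabla F_0(\hat\nu)\|_\infty\le\lambda$. Hence $\|\hat\nu-\nu\|\lesssim\lambda$, whatever $a$ is.

If $H\ge1$ and every source has parameter $\nu$, more is true, even outside $\mathcal E$. The function $F_{\rm ag}$ increases radially on the boundary of the ball, so it has a minimizer, and (7) gives $\|a-\nu\|\lesssim\sqrt{\log T/(Hn)}$. Comparing the penalized objective at $\hat\nu$ and at $\nu$, and using convexity of $F_0$, gives

$$
\|\hat\nu-a\|_1\le\|\nu-a\|_1+\tfrac12\|\hat\nu-\nu\|_1,\qquad\text{so}\qquad\|\hat\nu-\nu\|_1\le4\|a-\nu\|_1.\tag{8}
$$

Use (8) when $s_0=0<H$, and the first bound otherwise. In all cases, on $\mathcal E$,

$$
\|\hat\nu-\nu\|\lesssim\varepsilon_n:=\sqrt{\frac{\log((1+H)T)}{(1+H)n}}+s_0\sqrt{\frac{\log T}n}.
$$

**Decisions.** The same bound puts the preceding estimate within distance $r$ of $\nu$. Thus $W\asymp(1+H)nI$, and both bonuses in $\bar v_i$ are $O(\varepsilon_n)$.

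The map $\bar v_i\mapsto\tilde v_i$ does not increase uniform distances, and by Assumption 2(a) it fixes the true utility. So $\tilde v_i$ is uniformly within $O(\varepsilon_n)$ of the truth. The proof of Lemma 5(a) applies to any change of utilities, so TJAP's objective is uniformly within $O(\varepsilon_n)$ of the true revenue. Each unforced period therefore costs $O(\varepsilon_n)$. Summing $n\varepsilon_n$ over the episodes gives (1). $\square$

### A.3 Proof of part (b)

Take $d=N=K=H=s_0=L_0=1$, $\bar P=4$, $x\equiv1$ and $\nu^{(0)}=\nu^{(1)}=(0,1)$. The source offers its product at independent uniform prices. Assumptions 1–3 hold.

Let $R_b(p)=p/(1+e^{p-b})$ and $R_\infty(p)=p$, so that the true revenue is $R_0$. The derivative

$$
(\log R_b)'(p)=\frac1p-\frac1{1+e^{b-p}}
$$

is strictly decreasing in $p$ and strictly increasing in $b$. Hence $R_0$ has a unique maximizer $p^*\in(1,2)$, and $p^*$ maximizes no $R_b$ with $0<b\le\infty$.

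Suppose the regret is $O(\sqrt{T\log T})$, and let $T\to\infty$ through powers of two. The penultimate episode has $n=T/4$ periods, of which $Q$, say, are forced. Each forced period has conditional expected regret at least a positive constant. By Markov's inequality, $Q\le C\sqrt{T\log T}$ with probability at least $1/2$.

The objective is constant within an episode, so all the unforced periods of that episode use one price $p_0$. For $u=(p_0,1)$ we have $\langle z,u\rangle=p_0-p$. Since $\nabla^2F_0\preceq\frac1{4n}\sum zz^\top$ everywhere, it follows that $\phi^2\le4Q/n$. With probability at least $1/2$, the last episode therefore has

$$
\beta\ge\frac{c_\beta\lambda n}{4Q}\ge b_0,
$$

where $b_0>0$ does not depend on $T$.

Because $\lambda\sqrt n\to\infty$, the concentration statements of A.2 hold for the last two estimates with probability tending to one, for any $c_\lambda>0$. By (8), both estimates converge to $\nu$. The source alone then gives $W\gtrsim nI$, so the bonus involving $\alpha$ tends to zero. Consequently, uniformly in $p$,

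$$
\bar v(p)=-p+\beta\max\{1,p\}+o(1),\qquad\tilde v(p)=\beta-p+o(1).
$$

In the last episode TJAP thus maximizes $R_\beta+o(1)$. The map $b\mapsto R_b$ is continuous in the uniform norm on the compact interval $[b_0,\infty]$, so the chosen price stays a fixed distance from $p^*$.

With probability at least $1/2-o(1)$, each of the last $T/2$ periods, forced or not, then has conditional expected regret bounded below by a positive constant. The regret is $\Omega(T)$, a contradiction. $\square$

## Appendix B. Proof of Proposition 4

As in Hao et al. (2020), we make the informative actions expensive.

**Instances.** Let $k=d-2\ge10$, $T=H=k^3$, $K=1$ and $\bar P=4$. With probability $1/2$ a covariate is *sparse*, equal to $(1,0,\pm e_j)$ with a uniform sign and a uniform $j\in[k]$. Otherwise it is *dense*, equal to $(1,1,\zeta)$ with $\zeta$ uniform on $\{\pm1\}^k$. The second-moment matrix is block diagonal, with blocks

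$$
\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}\qquad\text{and}\qquad\Big(\frac12+\frac1{2k}\Big)I_k.
$$

Every market has $\gamma=(\frac12,0,0)$. The sources have $\theta_0=(0,-\frac12,0)$ and offer product $1$ at independent uniform prices. The target has either $\theta_0$ or one of the vectors $\theta_j=(0,-\frac12,e_j/k)$.

Since $\|z\|^2\le17d$, Assumptions 1–3 hold with $s_0=1$, $L_0=\frac12$, $r=(17d)^{-1/2}$, $\kappa=(1+e^4)^{-1}$ and absolute $C_{\min},C_{\max}$. Choose $N$ so large that, except with probability $1/T$, all $2k$ sparse covariates are available in every target period.

**Regret.** Let $T_*$ count the target offers of a dense product, and let $T_j$ count those of $(1,0,\pm e_j)$. The optimal revenue of a product increases with its intercept $\langle x,\theta\rangle$ at a rate bounded below on $[-1,1]$. Hence, for an absolute $c_1>0$, the regrets under $\theta_0$ and $\theta_j$ satisfy

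$$
\operatorname{Regret}_0\ge c_1\mathbb E_0T_*-O(1),\qquad\operatorname{Regret}_j\ge\frac{c_1}k\big(T-\mathbb E_jT_j\big)-O(1).
$$

If $\mathbb E_0T_*\ge k^2$, the first is $\Omega(k^2)$. Otherwise choose $j$ with $\mathbb E_0T_j\le T/k=k^2$. The chain rule and Lemma 5(b) give

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{\mathbb E_0(T_*+T_j)}{2k^2}\le1.
$$

By Pinsker's inequality, $\mathbb E_jT_j\le k^2+T/\sqrt2\le0.81T$. So $\operatorname{Regret}_j=\Omega(k^2)$.

In either case the worst-case regret is $\Omega(k^2)=\Omega(\sqrt{dT})$. With constants independent of $r$, the right side of (1) would be $O(k^{3/2}\sqrt{\log k})$, which is smaller for large $k$. $\square$
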